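\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newenvironment{theorem-repeat}[1]{\begin{trivlist}
\item[\hspace{\labelsep}{\bf\noindent Theorem~\ref{#1} }]\itshape}{\end{trivlist}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cut}{cut}

\begin{document}
\title{The Polynomial Price of History Independence\\ for Locally Optimal Cuts and Independent Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dynamic graph algorithm is \emph{history independent} if the current graph determines the distribution of its output. Censor-Hillel, Haramaty and Karnin showed that a maximal independent set can be maintained in this way with a single expected \emph{adjustment}, that is, one node changing its output, per topology change.

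We show that for other basic local problems, history independence raises the cost from constant to polynomial. For every $\eps>0$ there is a constant $\Delta$ such that every history independent algorithm that maintains a \emph{locally optimal cut} in $n$-node graphs of maximum degree $\Delta$ needs $n^{1/2-\eps}$ expected adjustments per edge change, even amortized. The same holds for independent sets that cannot be enlarged by a swap of size $t$, for a large enough constant $t$. When history may be used, plain local search solves both problems with $O(1)$ amortized adjustments. We also give a computationally unbounded algorithm with $O(\log^2 n)$ expected adjustments for every single change, against an oblivious adversary. To our knowledge, this is the first polynomial separation between history independent and general dynamic algorithms for a locally checkable problem.

The proof hides many faint signals in a bounded-degree graph, shows that \emph{every} local optimum decodes most of them, and applies a fingerprinting argument. The same graphs show that local computation algorithms for the two problems need $n^{1-\eps}$ probes, again for large enough constants $\Delta$ and $t$.
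\end{abstract}

\section{Introduction}

A network that maintains a structure under topology changes should disturb few of its nodes at each change. Censor-Hillel, Haramaty and Karnin~\cite{CHK} proved that for a maximal independent set (MIS) one adjustment suffices in expectation. Their algorithm maintains the greedy MIS of a random order, and so it is also \emph{history independent}: an adversary that chooses how the graph is built cannot bias the output. The same object was later used to obtain polylogarithmic sequential update time~\cite{BDHSS,CZ}.

The motivation for history independence in~\cite{CHK} is the quality of the output. An adversary should not, for example, be able to steer the algorithm to a small independent set. For greedy coloring, that paper asks whether quality, history independence and few adjustments can be had together, or whether there is a lower bound. Behind this lies a general question:
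\begin{quote}
\emph{If a local problem can be maintained with few adjustments, can it also be maintained with few adjustments by a history independent algorithm?}
\end{quote}

We show that the answer is no. It fails for the standard way of asking for quality by a local condition, which is local optimality. A cut is \emph{locally optimal} if every node has at least half of its neighbors on the other side. An independent set is \emph{$t$-maximal} if it cannot be enlarged by adding at most $t$ nodes and removing fewer. Thus a $1$-maximal set is an MIS, while $2$-maximality already excludes the center of a star. Both structures exist in every graph. For constant $t$, both can be verified locally and found in polynomial time.

\subsection{Our Contribution}

Our main result is the following lower bound. It places no restriction on communication or computation, and the graphs are simple and unweighted.

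\begin{theorem-repeat}{thm:main}
For every $\eps>0$ there are constants $\Delta$ and $t$ such that, for all large $n$, every history independent algorithm that maintains a locally optimal cut, or a $t$-maximal independent set, in $n$-node graphs of maximum degree at most $\Delta$ needs $n^{1/2-\eps}$ expected adjustments per edge change, even amortized.
\end{theorem-repeat}

So the single adjustment of~\cite{CHK} for $t=1$ turns into a polynomial number of adjustments for a larger constant $t$.

\textbf{The Power of History:} The cost is due to history independence alone. By a folklore potential argument, running local search after each change takes $O(1)$ amortized adjustments for either problem. Since~\cite{CHK} bounds the expected cost of \emph{every} change, we prove a separation in that measure too. Theorem~\ref{thm:upper} gives an algorithm with $O(\log^2 n)$ expected adjustments for each change of an oblivious adversary, in graphs of any degree. This algorithm is centralized and is not computationally efficient.

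\textbf{The Challenge:} The usual way to force many adjustments is to find two nearby graphs whose solutions are all far apart. No such pair exists here, since local search could alternate between the two graphs at constant amortized cost. We must instead use the fact that one distribution for $G$ has to be close to the distributions for all the neighbors of $G$ \emph{simultaneously}. A second difficulty is that a cut has no constants. We cannot pin a node to a side, and every edge pushes its endpoints apart.

\textbf{Faint Signals:} Consider $m$ nodes, each taking a randomly signed majority of the same $k=O(m)$ inputs. An input has influence about $1/\sqrt{k}$ on each majority, and so about $\sqrt m$ in total. An algorithm with history can leave a near tie as it was last decided. A history independent algorithm cannot. We stack logarithmically many such layers and plant independent Gaussian signals in the top one. Each signal has only a tiny effect on each input, yet every equilibrium of the network recovers most of the signals. Gaussian integration by parts then shows that some input affects many outputs. Finally, we implement the network by a cut, storing each value relative to its own local reference so that no constants are needed.

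\textbf{Further Consequences:} The same graphs show that a local computation algorithm for either problem needs $n^{1-\eps}$ probes to answer a single query, for large enough constants $\Delta$ and $t$ (Theorem~\ref{thm:lca}). This is nearly the cost of reading the whole graph. We also show that $1/2$ is the optimal exponent for the quantity that our proof bounds, namely the total change in the expectations of disjoint local statistics (Proposition~\ref{prop:tight}). We do not prove a matching upper bound on the number of adjustments.

\subsection{Related Work}

\textbf{History independence:} The notion originates in data structures~\cite{Mic,NT}, where it concerns the memory representation. Its strong form can be very costly for comparison-based heaps and queues~\cite{BP}. In other cases, such as two-choice load balancing~\cite{BKSS}, history independent algorithms have improved on all earlier ones. We use the definition of~\cite{CHK}, which constrains only the distribution of the output at one time. Our lower bound therefore also applies to stronger definitions.

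\textbf{Sensitivity:} The adjustment complexity of a history independent algorithm is at least its \emph{sensitivity}, the earth mover's distance between its outputs on neighboring inputs~\cite{VY}. The closest earlier lower bounds are those of Fleming and Yoshida~\cite{FY}, who use PCPs to prove that good approximations to maximum cut, vertex cover and clique have sensitivity $n^{\Omega(1)}$. See also~\cite{FHY,YZ}. Together with periodic recomputation, such bounds already separate the two kinds of dynamic algorithms for \emph{global} approximation guarantees. They do not cover local optima, which may be far from optimal. Properly $2$-coloring a bipartite graph is locally checkable and has linear sensitivity~\cite{VY}, but it is just as costly with history.

\textbf{Local optima:} Sch\"affer and Yannakakis~\cite{SY} showed that locally optimal cuts can simulate circuits. Balliu et al.~\cite{Balliu} proved that locally optimal cut, and every local potential problem, can be solved in polylogarithmically many distributed rounds in bounded-degree graphs. Swap-optimal independent sets are maintained dynamically in~\cite{GLM}. Local computation algorithms were introduced in~\cite{RTVX}, and specially designed locally checkable problems with low round complexity and high probe complexity appear in~\cite{RS}.

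\textbf{Techniques:} Correlating an accurate output with a random parameter is the fingerprinting method~\cite{Tardos,BUV,DSSUV}, which we use through Stein's identity~\cite{Stein}. Averaging the derivative of a nonlinear selection is also the idea of Lindenstrauss's work on Lipschitz projections~\cite{Lin}. That a sparse random layered network can be run backwards by thresholding was shown by Arora et al.~\cite{ABGM}, and controlling errors by expansion follows expander codes~\cite{SS}. Our analysis has to hold for every equilibrium, including the feedback from higher layers. The probe bound uses the decision tree argument of O'Donnell and Servedio~\cite{OS}. The algorithm of Section~\ref{sec:upper} combines rebuilding by a binary counter~\cite{BS} with a sequence of increasingly robust local optima, similar to the one in~\cite{Balliu}.

\section{Dynamic Computations and Local Optima}
\label{sec:model}

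We consider simple graphs on a fixed set of $n$ labeled nodes. The graph is initially empty, and each \emph{change} inserts or deletes one edge. The adversary is oblivious: it knows the algorithm but not its random choices. Every node holds a one-bit output, and an \emph{adjustment} occurs when a node's output after a change differs from its output before it. We write $\dist$ for Hamming distance.

\begin{defn}[\cite{CHK}]
An algorithm is \emph{history independent} if for every graph $G$, all sequences of changes that end in $G$ yield the same distribution of outputs.
\end{defn}

A \emph{cut} assigns a side $\sigma_v\in\{\pm1\}$ to each node, and $\cut_G(\sigma)$ is the number of edges between the sides. It is \emph{locally optimal} if $\sigma_v\sum_{u\sim v}\sigma_u\le 0$ for all $v$. Equivalently, moving one node cannot increase $\cut_G$. An independent set $I$ is \emph{$t$-maximal} if there is no independent set $I'$ with $|I'|>|I|$ and $|I'\setminus I|\le t$.

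In the lower bounds we allow errors: on each graph the output only has to be a solution with probability $2/3$. We assume throughout that $\eps<1/2$, and write $\clip(z)=\max\{-1,\min\{1,z\}\}$.

\section{A Network Whose Equilibria Cannot Be Chosen Stably}
\label{sec:network}

In this section we prove the lower bound for an abstract problem that has signed edges and pinned inputs. Section~\ref{sec:impl} removes both features.

A \emph{signed network} consists of a simple graph on a node set $V$, a set $V_0\subseteq V$ of input nodes, and a symmetric matrix $A$ that is $\pm1$ on edges and $0$ elsewhere. The \emph{field} of $x\in[-1,1]^V$ at $v$ is $h_v(x)=\sum_u A_{uv}x_u$. Given an input $b\in\{\pm1\}^{V_0}$, we call $x$ an \emph{equilibrium for $b$} if
\[
x_v=b_v \ \text{ for } v\in V_0,\qquad\text{and}\qquad x_v=\sign h_v(x)\ \text{ for every } v\notin V_0 \text{ with } |h_v(x)|>1 .
\]
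A \emph{solver} assigns to each $b$ a random vector $X(b)\in[-1,1]^V$ that is an equilibrium for $b$ with probability at least $2/3$. Our main technical result is the following.

\begin{thm}
\label{thm:network}
For every $\eps>0$ there is a constant $D$ such that, for all large $N$, there is a signed network with at most $N$ nodes and maximum degree at most $D$ with the following property. For every solver $X$ there are inputs $b,b'$ that differ in one coordinate and satisfy
$\|\E X(b)-\E X(b')\|_1\ge N^{1/2-\eps}$.
\end{thm}

\paragraph{Outline of the proof:} The network has layers $V_0,\dots,V_d$, each smaller than the previous one by a factor $K$. Every node below the top layer has $m$ neighbors in the layer above it. We generate a random input from the top down, starting from a Gaussian $g_j$ at each top node $j$. Lemma~\ref{lem:decode} shows that every equilibrium recovers the signs of most of the $g_j$. On the other hand, the effect of $g_j$ on any one node shrinks by a factor of nearly $\sqrt m$ per layer. Lemma~\ref{lem:stein} combines these facts, and yields a gain in sensitivity of nearly $\sqrt m/K$ per layer. The key point is that decoding works with $K$ an \emph{absolute} constant, however large $m$ is.

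\subsection{The Network}

We first fix the absolute constants. Let $c=10^{-4}$, and let $\delta<1$ be a power of $1/2$ with $\delta\ln(2e/\delta)\le c^2/2^{14}$. In particular $\delta\le10^{-4}$. Let
\[
\eta=\delta/8,\qquad K=\lceil 2^{15}/(c^2\delta)\rceil .
\]
For an integer $m\ge1/\delta^2$, to be chosen according to $\eps$, let
\[
k=Km,\qquad \tau=cK\sqrt m,\qquad r=\lceil\log_2(8Km^2)\rceil .
\]
Asymptotic statements are for fixed $m$ and $d\to\infty$.

For $0\le\ell\le d$, layer $V_\ell$ has $n_\ell=K^{d-\ell}(2m)^d$ nodes. Note that $\delta n_\ell/4$ is an integer for large $d$. The input nodes are those of $V_0$. For each $\ell\ge1$, split $V_\ell$ into $m$ equal parts $W_1,\dots,W_m$. For each $a$, choose independently a uniformly random $k$-to-one map $\pi_a:V_{\ell-1}\to W_a$, and join every $u\in V_{\ell-1}$ to $\pi_a(u)$. We call these edges the \emph{wiring}. Every edge then gets an independent uniform sign.

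Each node of $V_{\ell-1}$ has exactly $m$ neighbors in $V_\ell$, and each node of $V_\ell$ has exactly $k$ neighbors in $V_{\ell-1}$. So the maximum degree is at most $D=k+m$, and there are at most $2n_0=2(2Km)^d$ nodes. Let $A_\ell$ be the $V_\ell\times V_{\ell-1}$ block of $A$. Call a number \emph{large} if its absolute value exceeds $\tau/8$.

\begin{lem}
\label{lem:props}
With probability $1-o(1)$ the network has the following properties.
\begin{enumerate}
\item[(P1)] For $1\le\ell\le d$ and every $w\in[-2,2]^{V_{\ell-1}}$ with at most $\delta n_{\ell-1}$ nonzero entries, $A_\ell w$ has fewer than $\delta n_\ell/4$ large entries.
\item[(P2)] For $1\le\ell<d$ and every $w\in[-1,1]^{V_{\ell+1}}$, $A_{\ell+1}^{\top}w$ has fewer than $\delta n_\ell/4$ large entries.
\item[(P3)] Between any $j\in V_d$ and $i\in V_0$ there are at most $r^d$ paths of length $d$.
\end{enumerate}
\end{lem}

\begin{proof}
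(P1) Suppose that the property fails for $\ell$ and $w$. Taking the signs of $\delta n_\ell/4$ large entries gives $y\in\{0,\pm1\}^{V_\ell}$, with support $S$ of size $\delta n_\ell/4$, such that $y^\top A_\ell w>\tau\delta n_\ell/32$. Let $T\subseteq V_{\ell-1}$ be a set of size $\delta n_{\ell-1}$ that contains the support of $w$. By linearity, some $z\in\{0,\pm1\}^{V_{\ell-1}}$ with support $T$ satisfies
\begin{equation}
\label{eq:bilinear}
y^\top A_\ell z>\tau\delta n_\ell/64=c\delta\sqrt m\,n_{\ell-1}/64 .
\end{equation}

We bound the probability of~\eqref{eq:bilinear} for fixed $y$ and $z$. Let $p_a=|S\cap W_a|/|W_a|$, so that $\sum_a p_a=m\delta/4$, and let $Y_a=|T\cap\pi_a^{-1}(S)|$. The set $\pi_a^{-1}(S)$ is a uniformly random subset of $V_{\ell-1}$ of density $p_a$. It therefore contains a given set $U$ with probability at most $p_a^{|U|}$. For $\beta\ge0$ this gives
\[
\E(1+\beta)^{Y_a}=\sum_{U\subseteq T}\beta^{|U|}\Pr[U\subseteq\pi_a^{-1}(S)]\le(1+\beta p_a)^{|T|}\le e^{\beta p_a|T|}.
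\]
Given the wiring, $y^\top A_\ell z$ is a sum of $\sum_aY_a$ independent signs. For $0\le\lambda\le1$ we have $\cosh\lambda\le1+\lambda^2$, and hence
\[
\E e^{\lambda y^\top A_\ell z}=\prod_a\E(\cosh\lambda)^{Y_a}\le\exp(\lambda^2m\delta^2n_{\ell-1}/4).
\]
With $\lambda=c/(32\delta\sqrt m)\le1$, Markov's inequality bounds the probability of~\eqref{eq:bilinear} by $\exp(-c^2n_{\ell-1}/2^{12})$. The number of pairs $(y,z)$ is at most
$3^{n_{\ell-1}/K}(2e/\delta)^{\delta n_{\ell-1}}\le\exp(c^2n_{\ell-1}/2^{13})$.
A union bound over pairs and layers proves (P1).

(P2) In the same way, a failure gives $y\in\{0,\pm1\}^{V_\ell}$ with exactly $s=\delta n_\ell/4$ nonzero entries, and $z\in\{\pm1\}^{V_{\ell+1}}$, such that $z^\top A_{\ell+1}y>\tau s/8$. Given the wiring, the left side is a sum of $sm$ independent signs. By Hoeffding's inequality the probability is at most
$\exp(-\tau^2s/(128m))=\exp(-c^2K^2\delta n_\ell/512)\le e^{-64n_\ell}$.
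There are at most $6^{n_\ell}$ pairs, so a union bound again applies.

(P3) Fix $j\in V_d$ and $u\in V_{\ell-1}$. Let $U\subseteq V_\ell$ be the set of nodes reached from $j$ by descending $d-\ell$ edges. It has at most $k^{d-\ell}$ elements and is independent of the maps $\pi_a$ into $V_\ell$. Given $U$, the $m$ events $\pi_a(u)\in U$ are independent, and their probabilities sum to
\[
m|U|/n_\ell\le m^{d-\ell+1}/(2m)^d\le2^{-d}.
\]
So $u$ has $r$ or more neighbors in $U$ with probability at most $2^{-dr}\le(8Km^2)^{-d}$. There are at most $2(4Km^2)^d$ pairs $(j,u)$, so with probability at least $1-2^{1-d}$ this happens for none of them. In that case the maximum number of descending paths from $j$ to a single node grows by a factor of at most $r$ per layer.
\end{proof}

\subsection{Every Equilibrium Decodes a Planted Input}

Let $(g_v)_{v\in V}$ be independent standard Gaussians, and let $\psi(z)=\clip(z/\eta)$. Define $\theta\in[-1,1]^V$ from the top down by
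\begin{equation}
\label{eq:plant}
\theta_j=\psi(g_j)\quad(j\in V_d),\qquad
\theta_u=\psi\Big(g_u+\frac1{\sqrt m}\sum_{v\in V_\ell}A_{uv}\theta_v\Big)\quad(u\in V_{\ell-1}).
\end{equation}
Then draw the input bits $b_i\in\{\pm1\}$, for $i\in V_0$, independently with means $\mu_i=(1-\eta)\theta_i$. A superscript $\ell$ denotes the restriction of a vector to $V_\ell$.

A node $v$ is \emph{soft} if $|\theta_v|<1$. A node $v\in V_\ell$ that is not soft is \emph{weak} if either $\ell=0$ and $b_v\ne\theta_v$, or $\ell\ge1$ and $\theta_v(A_\ell\theta^{\ell-1})_v<\tau/2$. The pair $(g,b)$ is \emph{typical} if every layer $V_\ell$ has at most $\delta n_\ell/4$ soft nodes and at most $\delta n_\ell/4$ weak nodes.

\begin{claim}
\label{claim:typical}
With probability $1-o(1)$ over the network, $g$ and $b$, the pair $(g,b)$ is typical.
\end{claim}

\begin{proof}
Fix the wiring. We show that each of the $2(d+1)$ counts, after a suitable conditioning, has mean at most $\delta n_\ell/8$ and variance at most $km\,n_\ell$. Chebyshev's inequality then bounds the total failure probability by $\sum_\ell128km/(\delta^2n_\ell)=o(1)$.

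Given all the signs and the Gaussians above layer $\ell$, the nodes of $V_\ell$ are soft independently, each with probability at most $2\eta/\sqrt{2\pi}\le\eta$. Given $\theta$, the nodes of $V_0$ are weak independently, each with probability at most $\eta/2$. Both kinds of counts satisfy the required bounds.

It remains to count the weak nodes in a layer $\ell\ge1$. Condition on the Gaussians of layers $\ell,\dots,d$ and on the signs between these layers. This fixes $\theta^\ell$. Associate with each $u\in V_{\ell-1}$ the variable $g_u$ and the signs of its $m$ edges to $V_\ell$. These collections are independent for different $u$.

Let $v\in V_\ell$ have $\theta_v=\pm1$. Then $\theta_v(A_\ell\theta^{\ell-1})_v$ is a sum of $k$ independent terms in $[-1,1]$, one for each lower neighbor $u$ of $v$. Since $\psi$ is odd, the term of $u$ is
\[
\theta_vA_{uv}\theta_u=\psi\big(m^{-1/2}+\theta_vA_{uv}(g_u+Z_u)\big),\qquad
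Z_u=m^{-1/2}\sum_{v'\in V_\ell\setminus\{v\}}A_{uv'}\theta_{v'} .
\]
The variable $g_u+Z_u$ is symmetric and independent of $A_{uv}$. So the term has mean $\Psi(m^{-1/2})$, where $\Psi(a)=\E\psi(a+g_u+Z_u)$ and $\Psi(0)=0$. Since $\E Z_u^2\le1$, we have $|Z_u|\le2$ with probability at least $3/4$. The Gaussian density is at least $e^{-8}/\sqrt{2\pi}$ on $[-4,4]$. Hence, for $0\le a\le1$,
\[
\Psi'(a)=\frac1\eta\Pr\big[|a+g_u+Z_u|<\eta\big]\ge\frac34\cdot\frac{2e^{-8}}{\sqrt{2\pi}}>c .
\]
The sum therefore has mean at least $ck/\sqrt m=\tau$ and variance at most $k$. It follows that $v$ is weak with probability at most $4k/\tau^2=4/(c^2K)\le\delta/8$. Two nodes with no common lower neighbor are weak independently. Each node shares a lower neighbor with at most $km$ nodes, itself included, which gives the variance bound.
\end{proof}

By Lemma~\ref{lem:props}, Claim~\ref{claim:typical} and Markov's inequality, for every large $d$ there is a network that satisfies (P1)--(P3) and for which $(g,b)$ is typical with probability at least $1-10^{-4}$. \emph{From now on we fix such a network.}

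Given an equilibrium $x$, call a node $v$ \emph{wrong} if it is soft or if $x_v\ne\theta_v$.

\begin{lem}
\label{lem:decode}
If $(g,b)$ is typical and $x$ is any equilibrium for $b$, then every layer $V_\ell$ has at most $\delta n_\ell$ wrong nodes.
\end{lem}

\begin{proof}
We use induction on $\ell$. A wrong node of $V_0$ is soft or weak, which gives the base case. For $v\in V_\ell$ with $\ell\ge1$, write
\[
h_v(x)=(A_\ell\theta^{\ell-1})_v+\big(A_\ell(x^{\ell-1}-\theta^{\ell-1})\big)_v+(A_{\ell+1}^\top x^{\ell+1})_v ,
\]
where the last term is absent if $\ell=d$. By the induction hypothesis and (P1), the second term is large for fewer than $\delta n_\ell/4$ nodes. By (P2) the same holds for the third term, whatever $x^{\ell+1}$ is. Discard these nodes together with the soft and the weak ones, at most $\delta n_\ell$ in total. Every remaining node has
$\theta_vh_v(x)\ge\tau/2-\tau/8-\tau/8=\tau/4>1$, and therefore $x_v=\theta_v$.
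\end{proof}

\subsection{From Decoding to Sensitivity}

Fix a solver $X$. For $j\in V_d$ let $f_j(b)=\E X_j(b)$, where the expectation is over the solver only. Let $F_j$ be the multilinear extension of $f_j$ to $[-1,1]^{V_0}$, so that $\E[f_j(b)\mid g]=F_j(\mu)$. Define
\[
J_{ij}=\frac{\partial\mu_i}{\partial g_j},\qquad\kappa=\frac1\eta\Big(\frac r{\eta\sqrt m}\Big)^d .
\]

\begin{lem}
\label{lem:stein}
Almost surely, $J_{ij}$ exists and $|J_{ij}|\le\kappa$ for all $i\in V_0$ and $j\in V_d$. Moreover,
\[
\sum_{j\in V_d}\E\Big[\sum_{i\in V_0}J_{ij}\,\partial_iF_j(\mu)\Big]\ge\frac{n_d}5 .
\]
\end{lem}

\begin{proof}
Fix all the Gaussians except $g_j$. By~\eqref{eq:plant}, every $\theta_u$ is a continuous piecewise linear function of $g_j$ with finitely many pieces. Its Lipschitz constant is $1/\eta$ for $u=j$ and $0$ for the other top nodes. For any other node it is at most $1/(\eta\sqrt m)$ times the sum of the constants of its upper neighbors. So each path of length $d$ from $j$ to $i$ contributes at most $\eta^{-1}(\eta\sqrt m)^{-d}$, and (P3) gives $|J_{ij}|\le\kappa$.

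It follows that $F_j(\mu)$ is a bounded Lipschitz function of $g_j$. Gaussian integration by parts gives
\[
\E[g_jf_j(b)]=\E[g_jF_j(\mu)]=\E\Big[\frac{\partial}{\partial g_j}F_j(\mu)\Big]=\E\Big[\sum_iJ_{ij}\,\partial_iF_j(\mu)\Big].
\]
It remains to show that $\E\sum_jg_jf_j(b)\ge n_d/5$.

Let $(g,b)$ be typical and let $x$ be an equilibrium for $b$. A top node that is not wrong has $g_jx_j=|g_j|$. By Lemma~\ref{lem:decode} and Cauchy--Schwarz,
\[
\sum_{j\in V_d}g_jx_j\ge\|g^d\|_1-2\sqrt{\delta n_d}\,\|g^d\|_2 .
\]
For every other $x\in[-1,1]^V$ the sum is at least $-\|g^d\|_1$. The solver succeeds with probability at least $2/3$, so for all $(g,b)$ we have
\[
\sum_{j\in V_d}g_jf_j(b)\ge\tfrac13\|g^d\|_1-2\sqrt{\delta n_d}\,\|g^d\|_2-\tfrac43\|g^d\|_1\cdot\mathbf 1[(g,b)\text{ is not typical}].
\]
Now $\E\|g^d\|_1=\sqrt{2/\pi}\,n_d$, $\E\|g^d\|_2\le\sqrt{n_d}$ and $\E\|g^d\|_1^2\le n_d^2$. Applying Cauchy--Schwarz to the last term, the expectation is at least $(0.26-0.02-0.02)\,n_d\ge n_d/5$.
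\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Let $b^{\oplus i}$ be $b$ with coordinate $i$ flipped. By multilinearity,
$|\partial_iF_j(\mu)|\le\frac12\E\big[\,|f_j(b)-f_j(b^{\oplus i})|\ \big|\ g\big]$.
Lemma~\ref{lem:stein} therefore gives
\[
\frac{n_d}5\le\frac\kappa2\sum_{i\in V_0}\E\sum_{j\in V_d}|f_j(b)-f_j(b^{\oplus i})| .
\]
Since $n_0=K^dn_d$, there are an input $b$ and a coordinate $i$ with
\begin{equation}
\label{eq:sens}
\|\E X(b)-\E X(b^{\oplus i})\|_1\ge\frac2{5\kappa K^d}=\frac{2\eta}5\Big(\frac{\eta\sqrt m}{Kr}\Big)^d .
\end{equation}
The constants $\eta$ and $K$ are absolute, and $r=O(\log m)$. So we can choose $m=m(\eps)$ such that
\begin{equation}
\label{eq:m}
\frac{\eta\sqrt m}{Kr}\ge(2Km)^{1/2-\eps/4}.
\end{equation}
Let $d$ be the largest integer with $2(2Km)^d\le N$. Then $(2Km)^d=\Theta(N)$, and the right side of~\eqref{eq:sens} is $\Omega(N^{1/2-\eps/4})$. This exceeds $N^{1/2-\eps}$ for large $N$.
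\end{proof}

\section{An Implementation by Cuts and Independent Sets}
\label{sec:impl}

We now transfer Theorem~\ref{thm:network} to ordinary graphs and prove our main result.

\begin{thm}
\label{thm:main}
For every $\eps>0$ there are constants $\Delta$ and $t$ such that the following holds for all large $n$. Consider a history independent algorithm that, on every $n$-node graph of maximum degree at most $\Delta$, outputs a locally optimal cut with probability at least $2/3$. Then there are arbitrarily long sequences of edge changes, respecting the degree bound, on which its expected number of adjustments is at least $n^{1/2-\eps}$ times the number of changes. The same holds for $t$-maximal independent sets.
\end{thm}

The transfer needs care. A node of the network has $\Theta(m)$ edges, but the signal that it must detect has strength only $\Theta(\sqrt m)$. An edge gadget that resists change by a constant fraction of its weight would drown this signal. We therefore simulate real-valued variables to high, though constant, precision.

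A \emph{quadratic system} is a symmetric integer matrix $Q$ whose indices, called variables, are each marked \emph{free} or \emph{rigid}. Its \emph{width} is $\max_i\sum_j|Q_{ij}|$. A vector $y$ with entries in $[-1,1]$ is \emph{$\gamma$-stable} if $|y_i|=1$ for every rigid $i$, and
\[
|(Qy)_i|-y_i(Qy)_i\le\gamma\qquad\text{for every free } i .
\]
We call $(Qy)_i$ the field of variable $i$. Thus a free variable nearly equals the sign of its field unless the field is small, while a rigid variable may take either sign.

\subsection{From Networks to Quadratic Systems}

A quadratic system has no pinned variables. We represent the value of a node $v$ as a product $p_vq_v$, where $q_v$ is a rigid reference whose sign we do not control.

\begin{lem}
\label{lem:gauge}
Consider a signed network of maximum degree at most $D$, where $D\ge1$, and let $\gamma=(12D)^{-2}$. There are quadratic systems $Q_b$, one for each input $b$, of width at most $10D$ and on a common set of variables. The variables are a free $p_v$ and a rigid $q_v$ for each node $v$, and four free variables for each edge. The bit $b_v$ affects only the entry of the pair $p_v,q_v$. There is a function $\varphi:[-1,1]\to[-1,1]$ such that for every $\gamma$-stable vector of $Q_b$, the values $x_v=\varphi(p_vq_v)$ form an equilibrium for $b$.
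\end{lem}

\begin{proof}
We use the same symbol for a variable and for its value. Orient the edges arbitrarily. For each edge $uv$ and each $s,s'\in\{\pm1\}$, create a free variable $w=w_{uv,s,s'}$ with
\[
Q(w,w)=-2,\quad Q(w,p_u)=1,\quad Q(w,p_v)=s,\quad Q(w,q_u)=2s',\quad Q(w,q_v)=-2s'sA_{uv}.
\]
Set $Q(p_v,p_v)=-\deg(v)$ for every node, and $Q(p_v,q_v)=(D+1)b_v$ for every input node. Extend $Q$ symmetrically and let all other entries be zero. The width is at most $\max\{8,6D+1,9D+1\}\le10D$.

Fix a $\gamma$-stable vector. The field of $w$ is $2(z-w)$, where
\[
z=\tfrac12(p_u+sp_v)+s'(q_u-sA_{uv}q_v).
\]
If $z>w$, stability says that $2(z-w)(1-w)\le\gamma$. Hence $0\le\clip(z)-w=\min\{z-w,1-w\}\le\sqrt\gamma$. The case $z<w$ is symmetric, so in all cases $|w-\clip(z)|\le\sqrt\gamma$.

Let $s^*=A_{uv}q_uq_v$. For $s=s^*$ we have $\clip(z)=(p_u+s^*p_v)/2$ for both values of $s'$. For $s=-s^*$ we have $\clip(z)=s'q_u$, and the two values of $s'$ cancel. So the four variables of the edge contribute $p_u+s^*p_v$ to the field of $p_u$, and $p_v+s^*p_u$ to the field of $p_v$, each up to an error of $4\sqrt\gamma$. The diagonal entries $-\deg(\cdot)$ cancel the first summands.

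Let $\tilde x_v=p_vq_v$, and let $\tilde h_v$ be $q_v$ times the field of $p_v$. Put $b_v=0$ for $v\notin V_0$. We have shown that
\[
\big|\tilde h_v-h_v(\tilde x)-(D+1)b_v\big|\le4D\sqrt\gamma=\tfrac13 .
\]
Let $\varphi(a)=\sign(a)$ if $|a|\ge1-2\gamma$, and $\varphi(a)=a$ otherwise. Then $|x_v-\tilde x_v|\le2\gamma$, and so
\begin{equation}
\label{eq:field}
\big|\tilde h_v-h_v(x)-(D+1)b_v\big|\le\tfrac13+2D\gamma\le\tfrac12 .
\end{equation}
Stability of $p_v$ reads $|\tilde h_v|-\tilde x_v\tilde h_v\le\gamma$. Therefore $x_v=\sign\tilde h_v$ whenever $|\tilde h_v|\ge1/2$. For an input node, \eqref{eq:field} and $|h_v(x)|\le D$ give $b_v\tilde h_v\ge1/2$, so $x_v=b_v$. For any other node with $|h_v(x)|>1$, \eqref{eq:field} shows that $\tilde h_v$ has the sign of $h_v(x)$ and that $|\tilde h_v|\ge1/2$. So $x_v=\sign h_v(x)$.
\end{proof}

\subsection{From Quadratic Systems to Cuts}

\begin{lem}
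\label{lem:blowup}
For every integer $R\ge1$ and every $\gamma>0$ there is a constant $C$ with the following property. With each quadratic system $Q$ of width at most $R$ one can associate a simple graph $G(Q)$ of maximum degree at most $C$. Its nodes are partitioned into sets $\Gamma_i$ of size at most $C$, one for each variable. There are functions $y_i:\{\pm1\}^{\Gamma_i}\to[-1,1]$ that map every locally optimal cut of $G(Q)$ to a $\gamma$-stable vector. The sets $\Gamma_i$ and the functions $y_i$ do not depend on the entries of $Q$, and the entry $Q_{ij}$ affects only edges inside $\Gamma_i\cup\Gamma_j$.
\end{lem}

\begin{proof}
Let $M=\lceil R^2/\gamma\rceil$, $Z=M+R$ and $\xi=\gamma/(8Z(R+1))$. For a large enough odd integer $P$ there are symmetric $P\times P$ zero-one matrices $B_0=0,B_1,\dots,B_Z$ with zero diagonal such that
\begin{equation}
\label{eq:quasi}
\Big|z^\top B_wz'-\frac wZ\Big(\sum_az_a\Big)\Big(\sum_az'_a\Big)\Big|\le\xi P^2\qquad\text{for all }z,z'\in\{\pm1\}^P .
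\end{equation}
Indeed, let the entries above the diagonal be independent with mean $w/Z$. The missing diagonal accounts for an error of at most $P\le\xi P^2/2$. By Hoeffding's inequality, each of the $4^P$ pairs $z,z'$ then fails with probability at most $2e^{-\xi^2P^2/4}$.

\emph{The graph.} Each variable $i$ has two clusters $U_i^+$ and $U_i^-$ of $P$ nodes each. For $s,s'\in\{\pm1\}$ let
\[
w(U_i^s,U_j^{s'})=M\cdot\mathbf 1[i=j]+\max\{0,-ss'Q_{ij}\}.
\]
Join two clusters $U,U'$ according to the matrix $B_{w(U,U')}$. For $U=U'$ this defines the edges inside $U$. Every cluster has positive weight to at most $2(R+1)$ clusters, so the degrees so far are at most $2(R+1)P$.

For a rigid $i$, add two sets $T_i,T_i'$ of $L=2(R+2)P$ nodes each. Add all edges between $U_i^+$ and $T_i$, between $T_i$ and $T_i'$, and between $T_i'$ and $U_i^-$. Let $\Gamma_i$ consist of all the nodes created for $i$. The size and degree bounds hold with $C=2P+2L$. Given a cut $\sigma$, let $a(U)$ be its average over a cluster $U$, and define
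$y_i=\big(a(U_i^+)-a(U_i^-)\big)/2$.
Now let $\sigma$ be locally optimal.

\emph{Rigid variables.} The nodes of $T_i$ have a common neighborhood of odd size $P+L$, so they all lie on the same side. Every node of $U_i^+\cup T_i'$ has more than half of its neighbors in $T_i$, so it lies on the opposite side. Every node of $U_i^-$ has more than half of its neighbors in $T_i'$, so it lies on the side of $T_i$. Hence $|y_i|=1$.

\emph{Free variables.} Let $U$ be a cluster of a free variable $i$, and let $H(U)=\sum_{U'}w(U,U')\,a(U')$. Apply~\eqref{eq:quasi} to each cluster $U'$ of positive weight, with $z'$ the restriction of $\sigma$ to $U'$ and $z$ the signs of the differences below. This gives
\[
\sum_{v\in U}\Big|\sum_{u\sim v}\sigma_u-\frac PZH(U)\Big|\le2(R+1)\xi P^2 .
\]
Suppose that $H(U)\ne0$. By local optimality, each $v\in U$ with $\sigma_v=\sign H(U)$ contributes at least $P|H(U)|/Z$ to the left side. There are $P(1+a(U)\sign H(U))/2$ such nodes. Therefore
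\begin{equation}
\label{eq:cluster}
|H(U)|+a(U)H(U)\le4Z(R+1)\xi=\gamma/2,
\end{equation}
and this also holds if $H(U)=0$.

Write $a(U_j^\pm)=\alpha_j\pm y_j$ and $h=(Qy)_i$. The definition of the weights gives
\[
H(U_i^\pm)=\beta\mp h,\qquad\text{where}\quad\beta=2M\alpha_i+\sum_j|Q_{ij}|\alpha_j .
\]
Adding~\eqref{eq:cluster} for $U_i^+$ and $U_i^-$, we get
\[
|\beta-h|+|\beta+h|+2\alpha_i\beta-2y_ih\le\gamma .
\]
The first two terms sum to at least $2|h|$. Also $\alpha_i\beta\ge2M\alpha_i^2-R|\alpha_i|\ge-R^2/(8M)\ge-\gamma/8$. Hence $|h|-y_ih\le\gamma$, as required.
\end{proof}

Apply Lemmas~\ref{lem:gauge} and~\ref{lem:blowup} to a network of maximum degree at most $D$. Let $G_b=G(Q_b)$ and $\Lambda_v=\Gamma_{p_v}\cup\Gamma_{q_v}$. With all constants depending only on $D$, we obtain the following.
\begin{enumerate}
\item[(G1)] The graphs $G_b$ have a common set of $O(|V|)$ nodes and maximum degree at most $C$. The sets $\Lambda_v$ are disjoint and have size at most $2C$.
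\item[(G2)] Every cut $\sigma$ defines a vector $x(\sigma)\in[-1,1]^V$, and $x_v(\sigma)$ depends only on the sides of the nodes in $\Lambda_v$. If $\sigma$ is locally optimal in $G_b$, then $x(\sigma)$ is an equilibrium for $b$.
\item[(G3)] Flipping $b_i$ changes only edges inside $\Lambda_i$. In particular, the neighborhood of any node depends on at most one input bit.
\end{enumerate}

\subsection{From Cuts to Independent Sets}

We use the standard conflict graph of a constraint system. Let $E^*$ be the set of pairs that are an edge of some $G_b$, oriented arbitrarily. By (G1) and (G3), $|E^*|=O(|V|)$.

The graph $G_b'$ has two blocks $S_v^+,S_v^-$ of $C+1$ nodes for every node $v$ of $G_b$. Each block is an independent set, and the two blocks of $v$ are completely joined to each other. The graph also has a node $e^s$ for every $e=uv\in E^*$ and $s\in\{\pm1\}$. If $e$ is an edge of $G_b$, then $e^s$ is adjacent to all of $S_u^{-s}\cup S_v^s$. Otherwise $e^s$ is isolated. Thus $G_b'$ has $O(|V|)$ nodes and maximum degree at most $2C+2$, and flipping an input bit changes $O(1)$ of its edges.

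A set $I$ of nodes of $G_b'$ defines a cut $\sigma(I)$ of $G_b$: node $v$ is on side $+1$ if $I$ meets $S_v^+$, and on side $-1$ otherwise. Adding a node to $I$ or removing one changes at most one entry of $\sigma(I)$.

\begin{lem}
\label{lem:is}
If $I$ is a $(2C+1)$-maximal independent set of $G_b'$, then $\sigma(I)$ is locally optimal in $G_b$.
\end{lem}

\begin{proof}
For a cut $\sigma$, let $I_\sigma$ consist of the blocks $S_v^{\sigma_v}$ and of all the nodes $e^s$ that have no neighbor in these blocks. This set is independent. For an edge $e=uv$ of $G_b$, it contains $e^s$ exactly when $\sigma_u=s$ and $\sigma_v=-s$. So $|I_\sigma|-\cut_{G_b}(\sigma)$ does not depend on $\sigma$.

If $I$ missed both blocks of some $v$, we could enlarge it by adding $S_v^+$ and removing at most $C$ nodes of the form $e^s$. So $I$ meets exactly one block of each $v$. By maximality it contains that whole block, and then $I=I_\sigma$ for $\sigma=\sigma(I)$. Suppose that moving one node gives a larger cut $\sigma'$. Then $|I_{\sigma'}|>|I|$, and $I_{\sigma'}\setminus I$ consists of one block and at most $C$ further nodes. This contradicts $(2C+1)$-maximality.
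\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:network} with $\eps/2$, choosing $N=\Theta(n)$ small enough for $G_b$ and $G_b'$ to have at most $n$ nodes. Pad both with isolated nodes. Let $\Delta=2C+2$ and $t=2C+1$.

Let $\sigma$ be the output of the algorithm on $G_b$ or, for independent sets, the cut defined by its output on $G_b'$. By history independence, the distribution of $\sigma$ depends only on $b$. By (G2) and Lemma~\ref{lem:is}, $X(b)=x(\sigma)$ is a solver. Let $b,b'$ be the inputs given by Theorem~\ref{thm:network}.

Passing between the graphs of $b$ and $b'$, in either direction, takes $O(1)$ edge changes. Performing the deletions first preserves the degree bound. Let $\sigma$ and $\sigma'$ be the cuts before and after such a passage. Whatever changes preceded it, history independence and the disjointness of the sets $\Lambda_v$ give
\[
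N^{1/2-\eps/2}\le\|\E x(\sigma)-\E x(\sigma')\|_1\le\E\|x(\sigma)-x(\sigma')\|_1\le2\,\E\dist(\sigma,\sigma').
\]
So every passage costs $\Omega(n^{1/2-\eps/2})$ adjustments in expectation. The adversary builds the graph of $b$ with $O(n)$ insertions and then makes any number of passages that is at least $n$. The expected cost per change is $\Omega(n^{1/2-\eps/2})$, which exceeds $n^{1/2-\eps}$ for large $n$.
\end{proof}

\section{The Power of History}
\label{sec:upper}

Both of our problems have the following form. Each graph $G$ has an integer potential $\Phi_G$ on output vectors, and one edge change alters each value $\Phi_G(x)$ by at most $a$. A vector $x$ is a solution whenever no vector within distance $\rho$ of it has a larger potential. We call this an \emph{$(a,\rho)$-local search problem}.

For cuts, take $\Phi_G=\cut_G$ and $a=\rho=1$. For $t$-maximal independent sets, let $\Phi_G(I)$ be $|I|$ minus twice the number of edges inside $I$, and take $a=2$ and $\rho=2t$. Indeed, a set that is not independent is improved by removing one node, and an enlarging swap changes fewer than $2t$ outputs.

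\begin{thm}
\label{thm:upper}
Consider an $(a,\rho)$-local search problem on $n\ge2$ nodes, with $a,\rho\ge1$.
\begin{enumerate}
\item[(i)] (Folklore.) It has a deterministic algorithm with at most $2a\rho$ amortized adjustments per change.
\item[(ii)] It has a randomized, computationally unbounded algorithm that is always correct and makes $O(a\rho\log^2n)$ expected adjustments for every change of an oblivious adversary.
\end{enumerate}
\end{thm}

\begin{algorithm}
\caption{Maintaining a Local Optimum Using History}
\label{alg:history}
Let $L=\lceil\log_2n\rceil$ and $\lambda_i=(L-i)/(\rho(L+1))$. Keep vectors $x^0,\dots,x^L$ and output $x^0$.\\
To rebuild level $L$, let $x^L$ maximize $\Phi_G(x)$.\\
To rebuild a level $i<L$, let $x^i$ maximize $\Phi_G(x)-\lambda_i\dist(x,x^{i+1})$.\\
Initially, choose $z\in\{0,\dots,2^L-1\}$ uniformly and rebuild levels $L,L-1,\dots,0$.\\
After each change:\\
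1.\quad Increase $z$ by one, and let $\nu$ be the largest $i\le L$ such that $2^i$ divides $z$.\\
2.\quad Rebuild levels $\nu,\nu-1,\dots,0$.
\end{algorithm}

\begin{proof}
(i) Start from a maximizer for the empty graph. After each change, make improving moves of size at most $\rho$ for as long as possible. The gap between $\max\Phi_G$ and the current potential is initially zero and is never negative. A change raises it by at most $2a$, and a move lowers it by at least $1$.

(ii) We use Algorithm~\ref{alg:history}. Right after level $i$ is rebuilt, the triangle inequality gives
\begin{equation}
\label{eq:robust}
\Phi_G(x)\le\Phi_G(x^i)+\lambda_i\dist(x,x^i)\qquad\text{for all }x.
\end{equation}
Level $0$ is rebuilt after every change. Since $\lambda_0\rho<1$ and $\Phi_G$ is an integer, the output is always a solution.

When a level $i<L$ is rebuilt, fewer than $2^{i+1}$ changes have occurred since level $i+1$ was last rebuilt. The choice of $x^i$, together with~\eqref{eq:robust} for level $i+1$ at that earlier time, gives
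\[
\lambda_i\dist(x^i,x^{i+1})\le\Phi_G(x^i)-\Phi_G(x^{i+1})\le\lambda_{i+1}\dist(x^i,x^{i+1})+2a\cdot2^{i+1}.
\]
Hence $\dist(x^i,x^{i+1})\le4a\rho(L+1)2^i$. This bound holds after every change, because level $i$ is rebuilt whenever level $i+1$ is.

Consider a fixed change. If $\nu<L$, then $x^{\nu+1}$ is untouched, and both the old and the new output are within distance $8a\rho(L+1)2^\nu$ of it. The counter is uniform modulo $2^L$, so $\Pr[\nu=i]=2^{-i-1}$ for $i<L$ and $\Pr[\nu=L]\le1/n$. The expected number of adjustments is therefore at most $8a\rho L(L+1)+1$.
\end{proof}

\section{Further Consequences}

\subsection{Local Computation Algorithms}

A \emph{local computation algorithm}~\cite{RTVX} is given a node and returns that node's output. It may \emph{probe} any node of the graph to obtain its sorted list of neighbors. All queries share one random string, and no other state is kept between them. We require that on every graph, with probability at least $2/3$, the $n$ answers form a solution. Trivially, $n$ probes suffice.

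\begin{thm}
\label{thm:lca}
For every $\eps>0$ there are constants $\Delta$ and $t$ such that, for all large $n$, every local computation algorithm for locally optimal cut, or for $t$-maximal independent set, in $n$-node graphs of maximum degree at most $\Delta$ needs $n^{1-\eps}$ probes per query in the worst case.
\end{thm}

\begin{proof}
Take the network of Section~\ref{sec:network} with $m$ as in~\eqref{eq:m} and $N=\Theta(n)$, and the padded graphs $G_b$ or $G_b'$. As before, an algorithm with $T$ probes per query defines a solver $X$. Each value $X_j(b)$ is determined by $O(1)$ queries, and by (G3) each probe depends on at most one input bit. So for a fixed random string, $X_j(b)$ is computed by a decision tree that reads at most $T'=O(T)$ bits of $b$.

Condition on $g$, which fixes $\mu$ and $J$. Let $Y_i=J_{ij}(b_i-\mu_i)/(1-\mu_i^2)$. These variables are independent and have mean zero. Their variances are at most $\kappa^2/\eta$, since $1-\mu_i^2\ge\eta$. By multilinearity,
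\[
\sum_iJ_{ij}\,\partial_iF_j(\mu)=\E\Big[X_j(b)\sum_iY_i\ \Big|\ g\Big].
\]
Given the random string and the bits read, $X_j(b)$ is determined and each unread $Y_i$ has mean zero. So we may restrict the sum to the bits that are read. The restricted sum is a martingale with at most $T'$ steps, and its second moment is at most $T'\kappa^2/\eta$. By Cauchy--Schwarz, the displayed quantity is at most $\kappa\sqrt{T'/\eta}$ for every $j$. Lemma~\ref{lem:stein} and~\eqref{eq:m} now give
\[
T'\ge\frac\eta{25\kappa^2}=\frac{\eta^3}{25}\Big(\frac{\eta\sqrt m}r\Big)^{2d}\ge\frac{\eta^3}{25}(2Km)^{d(1-\eps/2)}=\Omega(n^{1-\eps/2}).\qedhere
\]
\end{proof}

\subsection{The Exponent $1/2$}

The proof of Theorem~\ref{thm:main} fixes bounded statistics $x_v(\sigma)$ on disjoint sets of nodes. It shows that under every history independent algorithm, some change moves their \emph{expectations} by $n^{1/2-\eps}$ in total. For this statement the exponent cannot be improved.

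\begin{prop}
\label{prop:tight}
Let $\varphi_1,\dots,\varphi_s:\{\pm1\}^n\to[-1,1]$, with $s\le n$, depend on pairwise disjoint sets of nodes. There is a history independent algorithm for locally optimal cut whose outputs $\sigma_G$ satisfy
$\sum_j|\E\varphi_j(\sigma_G)-\E\varphi_j(\sigma_{G'})|\le2\pi\sqrt n$
whenever $G$ and $G'$ differ in one edge.
\end{prop}

\begin{proof}
Draw $\omega_1,\dots,\omega_s$ independently with density $2\cos^2(\pi\omega)$ on $(-\frac12,\frac12)$. Let $\sigma_G$ be the lexicographically first maximizer of $\cut_G(\sigma)+\sum_j\omega_j\varphi_j(\sigma)$, and let $W_G(\omega)$ be the maximum value. Moving one node changes the added sum by less than $1$, so $\sigma_G$ is locally optimal.

The function $W_G$ is continuous and piecewise linear, and $\partial W_G/\partial\omega_j=\varphi_j(\sigma_G)$ almost everywhere. Integration by parts gives $\E\varphi_j(\sigma_G)=2\pi\,\E[W_G\tan(\pi\omega_j)]$. The variables $\tan(\pi\omega_j)$ are orthonormal, and $|W_G-W_{G'}|\le1$. By Bessel's inequality,
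$\sum_j(\E\varphi_j(\sigma_G)-\E\varphi_j(\sigma_{G'}))^2\le4\pi^2$.
The claim follows by Cauchy--Schwarz.
\end{proof}

\section{Discussion}

History independence comes at no cost for an MIS. We have shown that it can have a polynomial cost for problems that are just as locally checkable, and just as cheap to maintain by local repairs. Several questions remain.

The first is the true exponent. Proposition~\ref{prop:tight} controls expectations of statistics and does not bound the number of adjustments. It is open whether $O(\sqrt n)$ adjustments suffice for history independent locally optimal cuts in bounded-degree graphs.

The second concerns small parameters. Our constants $\Delta$ and $t$ are very large, and we have not tried to optimize them. One adjustment suffices for $t=1$~\cite{CHK}, and we do not know at which $t$ the cost becomes polynomial. The case $t=2$ is already interesting, as are cuts in cubic graphs. Our construction also does not address the question of~\cite{CHK} about greedy coloring.

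Finally, Algorithm~\ref{alg:history} solves global optimization problems. It would be valuable to obtain its guarantee for every change with an efficient distributed algorithm.

\end{document}
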